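\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Di}{\mathfrak{D}}
\newcommand{\Fn}{\mathfrak{F}_n}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\logit}{\operatorname{logit}}

\title{\bf Polynomial-time Estimation in the Two-component Mixture Model with
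Covariates: Nearly Matching Bounds under Learning with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-groups model in which the probability of a signal is a logistic
function of $p$ covariates and the signal density is a Gaussian location mixture.
Deb, Saha, Guntuboyina and Sen showed that every approximate maximum likelihood
estimator has squared Hellinger risk at most $p/n$, up to logarithmic factors.
We ask how much of this accuracy is available in polynomial time, when the design
is arbitrary, the covariates and coefficients have polynomially bounded norms,
and the effect sizes are at most $\log n$. The answer is a quantity $\rho_{n/p}$
given by the smallest mixing proportion that is detectable from $n/p$ responses
\emph{without covariates}. We construct a polynomial-time estimator, which does
not know the signal density, with risk $\rho_{n/p}+1/n$ up to logarithmic
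factors. Assuming that learning with errors is hard, we prove a lower bound that
matches this in the exponent, for every signal density, whenever $p$ and
$(n/p)\rho_{n/p}$ grow polynomially in $n$. For a fixed signal density the
optimal polynomial-time rate is then $\sqrt{p/n}$. For growing effect sizes its
exponent follows the Ingster--Donoho--Jin detection boundary. In the same regime
and under the same assumption, approximate maximum likelihood estimators cannot
be computed in polynomial time.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ test statistics $Y_i$ comes with a covariate vector
$X_i\in\R^p$, where $p\le n$, and that the pairs are independent draws from
\begin{equation}\label{mdl}
X\sim m,\qquad Y\mid X=x\ \sim\ (1-\pi^*(x))f_0+\pi^*(x)f_1^*,\qquad
\pi^*(x)=g(x^\top\beta^*).
\end{equation}
Here $g(t)=1/(1+e^{-t})$ and $f_0$ is the standard normal density. The unknown
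law $m$ is supported on $\{\|x\|\le T\}$, and $\|\beta^*\|\le R$, where
$R,T\ge1$. The signal density $f_1^*$ belongs to the class $\Fn$ of mixtures
$\int f_0(\cdot-\mu)\,dG(\mu)$ with $G$ supported on $[-\log n,\log n]$. An
observation is a \emph{signal} if its response was drawn from $f_1^*$. Scott et
al.~\cite{Scott} used this model for multiple testing, and Deb, Saha, Guntuboyina
and Sen~\cite{Deb} developed its likelihood theory.

Write $f_{[u]}=(1-u)f_0+uf_1^*$ and
$h^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$. An estimator returns a density
$\hat f^{(i)}$ for each response. As in~\cite{Deb}, its loss is
\[
\Di^2=\frac1n\sum_{i=1}^n h^2\big(\hat f^{(i)},f_{[\pi^*(X_i)]}\big).
\]
A member of the model whose likelihood is at least that of the truth is called an
\emph{approximate maximum likelihood estimator} (AMLE). Theorem~3.1 and
Corollary~3.2 of~\cite{Deb} show that every AMLE satisfies
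\begin{equation}\label{amle}
\Di^2\le C\,\frac{p\log(nRT)+(\log n)^{5/2}}{n},
\end{equation}
both in expectation and with probability at least $1-2/n$. The dependence on $R$
and $T$ is logarithmic, so the bound covers covariates that almost determine
which observations are signals.

The log-likelihood is not concave. AMLEs were introduced so that~\eqref{amle}
would apply to estimators that can be computed, and in the simulations
of~\cite{Deb} the EM algorithm reliably finds one. We show that, under a standard
hardness assumption, the rate~\eqref{amle} cannot be attained in polynomial time
in general, and we identify the rate that replaces it. The next two examples
describe the outcome. In both, $p=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$,
$R=n^8$, $T=n$, risks are worst-case over $m$ and $\beta^*$, and the lower bounds
assume the hardness of learning with errors (LWE). Throughout the paper we write
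\[
N=n/p .
\]

\begin{example}[Signals of fixed strength]
Let $f_1^*$ be the $\mathcal N(1,1)$ density. An AMLE has risk at most
$N^{-1+o(1)}$. The best risk of a polynomial-time estimator is $N^{-1/2+o(1)}$.
\end{example}

\begin{example}[Signals of growing strength]
Let $f_1^*$ be the $\mathcal N(\sqrt{2r\log N},1)$ density with $0<r<1$. The best
risk of a polynomial-time estimator is $N^{-b(r)+o(1)}$, where
\begin{equation}\label{idj}
b(r)=\begin{cases}1/2+r,&0<r\le1/4,\\ 1-(1-\sqrt r)^2,&1/4\le r<1.\end{cases}
\end{equation}
This is the boundary of Ingster~\cite{Ingster} and Donoho and Jin~\cite{DJ} for
detecting a sparse mixture when there are no covariates. The computational gap
closes only as $r$ tends to $1$.
\end{example}

\subsection{Our contributions}

Section~\ref{sec:rho} attaches to each signal density a number $\rho_N$, defined
through the two-groups model without covariates. Our results are stated in terms
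of it.

\medskip\noindent{\bf Lower bounds:}
Suppose that LWE in dimension $D-1$ is hard for circuits of size polynomial in
$n$. Standard conjectures allow $D$ to be an arbitrarily small power of $n$, and
stronger ones allow a power of $\log n$. If $p>D^2$, $\rho_N\ge D^9/N$, $R=n^8$
and $T=n$, then no polynomial-time estimator has worst-case loss below
$\rho_N/D^8$, even if it is told $f_1^*$. Consequently no polynomial-time
algorithm finds an AMLE (Theorem~\ref{thm:est}).

\medskip\noindent{\bf A matching estimator:}
We give a polynomial-time estimator whose risk is at most $\rho_N+1/n$ times a
power of $\log(nRT)$ (Theorem~\ref{thm:upper}). This result is unconditional. It
holds for every design and every $p\le n$, and the estimator adapts to
$f_1^*\in\Fn$. No power of $p$ is lost. The main step computes the analytic center
of a convex set of candidate probability vectors and reads off from it which
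observations can safely be declared null.

\medskip\noindent{\bf Multiple testing:}
In the setting of the second example, suppose that the covariates determine the
signals and that the signal proportion is of order $N^{-b}$. An AMLE recovers
almost all signals, with a vanishing proportion of false discoveries, whenever
$b<1$. In polynomial time this is possible if $b<b(r)$. Under LWE it is
impossible for some designs if $b(r)<b<1$ (Corollary~\ref{cor}).

\medskip
All proofs are in the appendix.

\subsection{Literature review}

The closest earlier work concerns halfspaces with random classification noise.
That is the analogue of~\eqref{mdl} with a binary response and a step function in
place of $g$. Diakonikolas, Diakonikolas, Kane, Wang and
Zarifis~\cite{DDKWZa,DDKWZb} discovered an information--computation gap there.
For a constant noise rate, error $\varepsilon$ is attainable with about
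$p/\varepsilon$ observations, but efficient statistical query algorithms and
low-degree tests need about $\sqrt p/\varepsilon^2$. They also give efficient
algorithms under a margin condition or a Gaussian design. The appearance of a
square root at constant signal strength is therefore their insight. What is new
here is the rate as a function of the signal density and the dimension, with an
estimator that attains it for all designs. Our lower bound applies to all
polynomial-time procedures, at the price of a hardness assumption. Statistical
query barriers for other mixture models appear in~\cite{Fan}.

LWE is due to Regev~\cite{Regev}. Its connection with distributions concentrated
near parallel hyperplanes was developed in~\cite{BRST,GVV}. It was combined with
polynomial features in~\cite{DKMR,Tiegel} to prove that learning halfspaces with
Massart or agnostic noise is hard. We borrow both ideas. Those problems remain
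hard with any polynomial number of observations, whereas ours becomes easy beyond
a specific sample size that the reduction has to locate.

On the algorithmic side, we follow Blum, Frieze, Kannan and Vempala~\cite{BFKV}
in alternating between outlier removal and the classification of a part of the
data; see also~\cite{DV,DGT}, and~\cite{CKMY} for generalized linear models. For
arbitrary designs these methods give bounds that are polynomial in the dimension,
which is not precise enough for our purpose. Our reduction of each response to
one bit rests on the fact that a likelihood ratio threshold preserves Hellinger
distance up to a logarithm; see Pensia, Jog and Loh~\cite{PJL}. Cai and
Wu~\cite{CaiWu} used the Hellinger distance to describe general sparse detection
boundaries.

\begin{remark}[Scope]
The lower bounds are conditional and worst-case. They use a specially constructed
$m$, growing $p$, and coefficients of polynomial size. They say nothing about
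fixed $p$ or bounded $RT$, and they do not conflict with the simulations
in~\cite{Deb}. Our estimator returns fitted densities at the observed covariates,
and these need not come from a single logistic function. Its running time and
logarithmic factors are far too large for practical use.
\end{remark}

\section{The marginal detection threshold}\label{sec:rho}

For two densities $f$ and $\tilde f$, let
\[
\epsilon_N(f,\tilde f)=\max\big\{\epsilon\in[0,1]:\
h^2\big(f,(1-\epsilon)f+\epsilon\tilde f\big)\le1/N\big\}.
\]
This is the level at which contamination of $f$ by $\tilde f$ becomes visible in
a sample of size $N$. The squared distance in the display is convex in $\epsilon$
and vanishes at zero. Hence
\begin{equation}\label{convex}
h^2(f_0,f_{[u]})\le c/N\qquad\text{if }0\le c\le1\text{ and }
0\le u\le c\,\epsilon_N(f_0,f_1^*).
\end{equation}

\begin{defn}
Put $H=h(f_0,f_1^*)$ and
$\rho_N=H^2\max\{\epsilon_N(f_0,f_1^*),\ \epsilon_N(f_1^*,f_0)\}$.
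\end{defn}

Thus $\rho_N$ is the loss from overlooking a barely visible minority, which may
consist of signals among nulls or of nulls among signals. Let $\KL(u,v)$ denote
the Kullback--Leibler divergence between Bernoulli laws with means $u$ and $v$.

\begin{lemma}\label{lem:rho}
The following hold.
\begin{enumerate}
\item[(a)] $h^2(f_{[u]},f_{[v]})\le H^2\min\{|u-v|,\KL(u,v)\}$ for all
$u,v\in[0,1]$.
\item[(b)] $\min(H^2,1/N)\le\rho_N\le2H/\sqrt N$. If $f_1^*\ne f_0$ is fixed and
has a compactly supported mixing distribution, then $\rho_N\asymp N^{-1/2}$.
\item[(c)] If $f_1^*$ is the $\mathcal N(\sqrt{2r\log N},1)$ density with
$0<r<1$, then $\rho_N$ and $\epsilon_N(f_0,f_1^*)$ are both $N^{-b(r)+o(1)}$ as
$N\to\infty$.
\end{enumerate}
\end{lemma}

\section{Lower bounds for polynomial-time procedures}\label{sec:lower}

A polynomial-time procedure may be randomized, and it reads polynomially many
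digits of each real input. An estimator must return densities that can be
evaluated in polynomial time. In this section $f_1^*\in\Fn$ may change with $n$
and is known to the procedure, and we take $R=n^8$ and $T=n$.

Let $\chi_d$ be the law of an $\mathcal N(0,d)$ variable rounded to the nearest
integer and conditioned to lie in $[-d,d]$. Fix a prime $q$ and draw a secret
$s\sim\chi_d^{\otimes d}$. An \emph{LWE sample} is a pair
$(a,\,a^\top s+e\bmod q)$, where $a$ is uniform on $\Z_q^d$ and $e\sim\chi_d$.
Different samples share $s$ and are otherwise independent.

\begin{defn}[Hardness assumption]
Let $(\log n)^2\le d_n\le n^{1/5}$ for large $n$. We say that $\LWE(d_n)$ holds
if, for every sequence of primes $q_n\in[n^3,n^4]$, circuits of size $n^{O(1)}$
distinguish LWE samples in dimension $d_n$ from uniform samples on
$\Z_{q_n}^{d_n+1}$ with advantage only $o(1)$.
\end{defn}

The usual conjecture that LWE with polynomial modulus is hard for polynomial-size
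circuits gives $\LWE(\lfloor n^\delta\rfloor)$ for every $\delta\in(0,1/5]$. It
is supported by a quantum reduction from worst-case lattice problems with
polynomial approximation factors~\cite{Regev}; for secrets drawn from the noise
distribution see~\cite{ACPS}. If LWE remains hard when the modulus and the
circuit size are as large as $\exp(d^c)$ for some $c\in(0,1)$, then one may take
$d_n=\lceil(\log n)^{2/c}\rceil$. We write $D=d_n+1$.

We begin with multiple testing. For a rejection set $\Rs\subseteq\{1,\dots,n\}$,
let $\FDP$ be the proportion of its members that are null and let $\TPP$ be the
proportion of the signals that it contains, with $0/0=0$. Call the sample
\emph{separated by $S$} if
\[
|\pi^*(X_i)-\mathbf 1\{i\in S\}|\le n^{-3}\qquad\text{for all }i.
\]
In that case $S$ is the set of signals with conditional probability at least
$1-n^{-2}$.

\begin{theorem}\label{thm:test}
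Suppose that $\LWE(d_n)$ holds, that $D^2<p\le n$, and that
$D^6/N\le\epsilon\le\epsilon_N(f_0,f_1^*)$. There is a prior on $(m,\beta^*)$
under which the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] With probability tending to one, the sample is separated by a set $S$
with $|S|\asymp n\epsilon/D^7$.
\item[(b)] Every polynomial-time rejection rule has $\E[\TPP\,(1-\FDP)]\to0$.
\end{enumerate}
\end{theorem}

The construction is as follows. Rescaled LWE samples lie near a family of
parallel hyperplanes, one of which passes through the origin. If we keep only the
direction of each sample, that hyperplane survives and all the others are smeared
into a bounded density. We attach responses from $f_1^*$ to a few such points and
mix them with uniform points that carry responses from $f_0$. The smeared points
violate the logistic model. However, they raise the signal probability by less
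than the detection threshold, so the violation cannot be seen. Placing
independent copies of this construction in disjoint groups of coordinates reduces
the relevant sample size from $n$ to about $n/p$.

An accurate estimator would locate $S$, which leads to our main lower bound.

\begin{theorem}\label{thm:est}
Suppose that $\LWE(d_n)$ holds, that $D^2<p\le n$, and that $\rho_N\ge D^9/N$.
There is a prior on $(m,\beta^*)$ under which every polynomial-time estimator
satisfies
\[
\P\big(\Di^2\ge\rho_N/D^8\big)\to1.
\]
Under the same prior, every polynomial-time algorithm returns an AMLE with
probability tending to zero.
\end{theorem}

\section{A polynomial-time estimator}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There are a universal constant $C$ and a randomized estimator with the following
properties. The estimator uses only the data, $R$ and $T$, and it runs in time
polynomial in $n$ and $\log(RT)$. For all $n\ge3$, $p\le n$, $f_1^*\in\Fn$,
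$\|\beta^*\|\le R$, and covariates with $\max_i\|X_i\|\le T$,
\[
\E\big[\Di^2\mid X_1,\dots,X_n\big]\le
C\Big\{\rho_{n/p}\,\log^{15}(nRT)+\frac{(\log n)^3}{n}\Big\}.
\]
\end{theorem}

\begin{remark}
If $\LWE(d_n)$ holds with $d_n$ a power of $\log n$, then
Theorems~\ref{thm:est} and~\ref{thm:upper} match up to logarithmic factors. When
the condition $\rho_N\ge D^9/N$ fails, Theorem~\ref{thm:upper} already gives the
rate~\eqref{amle} up to a factor $D^9$ and logarithms.
\end{remark}

The rest of this section defines the estimator. We condition on the covariates
and write $\pi_i=\pi^*(X_i)$.

\subsection{One-bit scores}

Let $\lambda\ge1$. We call a function $\xi$ a \emph{$\lambda$-score for
$(f,\tilde f)$} if $|\xi|\le\lambda$ and, for all $u\in[0,1]$ and
$Y\sim(1-u)f+u\tilde f$,
\[
|\E\xi(Y)-u|\le1/n,\qquad \E\xi(Y)^2\le\lambda(u+\lambda/N).
\]
A score for $(f_0,f_1^*)$ estimates $\pi_i$ and is most precise where $\pi_i$ is
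small. A score for $(f_1^*,f_0)$ estimates $1-\pi_i$ and is most precise where
$\pi_i$ is close to one. We need both.

\begin{lemma}\label{lem:score}
One can construct in polynomial time a list of $n^{O(1)}$ triples
$(\xi^0,\xi^1,\lambda)$, depending only on $n$, with the following property. For
every $f_1^*\in\Fn$ with $H^2>1/N$, the list contains a triple in which $\xi^0$
is a $\lambda$-score for $(f_0,f_1^*)$, $\xi^1$ is a $\lambda$-score for
$(f_1^*,f_0)$, and $\lambda H^2\le16N\rho_N\log(4N)$.
\end{lemma}

\subsection{Peeling with the analytic center}

Fix a triple from the list. With $\ell_0$ a sufficiently large universal integer,
put
\[
\ell=\max\{\ell_0,\lceil\log(nRT)\rceil\},\qquad F=4\ell^2,\qquad
\gamma=\ell^{-2},\qquad \Lambda=p\lambda\ell^{11}.
\]
Give the observations independent uniform labels in $\{1,\dots,2F\}$. Those with
label $t$ form \emph{fold} $t$. We open folds $1,2,\dots$ one at a time, and we
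open at most $F$ of them. A response or a label is not looked at until its fold
is opened.

The basic routine is a \emph{pass}. It receives a score $\xi$, a number $M$ with
$\Lambda\ell^2\le M\le n$, and a set $I$ of at most $M$ indices from unopened
folds. It \emph{settles} some indices by assigning them a value $\hat\pi_i$, and
it \emph{defers} others. Settled and deferred indices leave $I$.

Put $\alpha=\Lambda/M$, so that $\alpha\le\gamma$. Let $\bar u$ be the point of
$[\alpha,1-\gamma]$ nearest to $u$, and let $\varphi$ be a convex function on
$\R$ with $\varphi'(u)=\logit\bar u$. Thus $\varphi$ is the negative binary
entropy, continued linearly outside $[\alpha,1-\gamma]$. Finally, let
$\Sigma_I=(nR^2)^{-1}\mathrm{Id}+\sum_{i\in I}X_iX_i^\top$.

\begin{algo}[One pass]\label{alg}
Set $L=3nRT+\Lambda$ and perform the following round $\ell$ times.
\begin{enumerate}
\item While some $i\in I$ has $X_i^\top\Sigma_I^{-1}X_i>p\ell^2/M$, defer one
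such $i$.
\item Open the next fold, say fold $t$. For $i\in I$, set
$\tilde Y_i=(2F-t+1)\,\xi(Y_i)$ if $i$ is in this fold, and $\tilde Y_i=0$
otherwise.
\item Form the convex sets
\begin{align*}
\U&=\Big\{u\in[-\alpha,1+\gamma]^I:\
\Big\|\sum_{i\in I}(u_i-\tilde Y_i)X_i\Big\|\le1/R\Big\},\\
\U'&=\Big\{u\in\U:\ \sum_{i\in I}\varphi(u_i)\le
\min_{v\in\U}\sum_{i\in I}\varphi(v_i)+2L\Big\}.
\end{align*}
Let $\hat u$ maximize $\sum_{i\in I}\{\log(u_i+\alpha)+\log(1+\gamma-u_i)\}$ over
$\U'$.
\item If $\hat u_i\le36\alpha$, settle $i$ with $\hat\pi_i=0$. If
$\hat u_i\ge1-36\gamma$, defer $i$.
\item Delete the members of fold $t$ from $I$ and from the deferred set. Replace
$L$ by $L/4+\Lambda$.
\end{enumerate}
After the last round, settle each remaining $i\in I$ with $\hat\pi_i=\hat u_i$.
\end{algo}

Two facts explain why this works. First, the center $\hat u$ can be close to a
face of the box in many coordinates only if every point of $\U'$ is close to it
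on average over those coordinates. Since $\U'$ contains a small perturbation of
the truth, Step~4 makes few errors. Second, every point of $\U'$ is close to a
face in the coordinates that carry most of the weight of the extreme log-odds.
Each round therefore removes a constant fraction of a known upper bound on that
weight, and logarithmically many rounds suffice.

\begin{lemma}\label{lem:pass}
Suppose that $\xi$ is a $\lambda$-score for $(f_0,f_1^*)$ and that the input set
$I$ is determined by the folds opened earlier. Conditionally on those folds, the
following hold with probability at least $1-e^{-2\ell}$.
\begin{enumerate}
\item[(a)] The sum of $h^2(f_{[\hat\pi_i]},f_{[\pi_i]})$ over the settled indices
is at most $234\,\ell\Lambda H^2$.
\item[(b)] At most $3M/\ell$ indices are deferred in Step~1, and at most
$222M/\ell$ indices with $\pi_i\le1/2$ are deferred in Step~4.
\end{enumerate}
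\end{lemma}

Since $1-\pi_i=g(-X_i^\top\beta^*)$, the same routine applied with $\xi^1$
estimates $1-\pi_i$. We call this a \emph{mirrored pass}, and we subtract its
settled values from one. Lemma~\ref{lem:pass} holds for it with $\pi_i\ge1/2$ in
part~(b).

\subsection{Assembling the estimator}\label{sec:assemble}

Start with $I=\{1,\dots,n\}$ and $M=n$. While $M\ge\Lambda\ell^2$, run a pass on
$I$ with $\xi^0$, run a mirrored pass on the deferred indices, let $I$ be the set
of indices deferred twice, and halve $M$. Settle whatever remains at the end with
the value zero. There are at most $2\ell$ such stages, so at most $F$ folds are
opened. We obtain a value $\hat\pi_i$ for every $i$ in the set $\mathcal H$ of
indices with label above $F$, and we have not used their responses.

The programs in Step~3 are convex and have at most $n$ variables. On the event
used in the proof of Lemma~\ref{lem:pass}, their feasible sets contain a ball of
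radius $(nRT)^{-O(1)}$. The ellipsoid method~\cite{GLS} then solves them to
sufficient accuracy in polynomial time. If a program cannot be solved within that
time, or if $|I|>M$ at some stage, the run returns the zero vector.

Carry out this construction for every triple in the list, and add the zero vector
as one more candidate. Truncate the entries of all candidates to $[1/n,1-1/n]$.
Choose a candidate $\hat\pi$ and a density $\hat f_1\in\Fn$ that maximize
\[
\sum_{i\in\mathcal H}\log\{(1-\hat\pi_i)f_0(Y_i)+\hat\pi_i\hat f_1(Y_i)\}
\]
to within an additive error of one. For each candidate this is a concave
maximization over the mixing distribution. A grid of mesh $n^{-3}$ suffices when
$\max_i|Y_i|\le n$, and otherwise we return $f_0$. For $i\in\mathcal H$, set
$\hat f^{(i)}=(1-\hat\pi_i)f_0+\hat\pi_i\hat f_1$. To obtain $\hat f^{(i)}$ for
$i\notin\mathcal H$, repeat everything with the order of the folds reversed.

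\section{When do the covariates reveal the signals?}

For Gaussian signals the preceding results give a complete set of exponents.

\begin{corollary}\label{cor}
Let $p=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, let $R=n^8$ and $T=n$, and let
$f_1^*$ be the $\mathcal N(\sqrt{2r\log N},1)$ density with $0<r<1$. Assume
$\LWE(\lfloor n^\delta\rfloor)$ for every $\delta\in(0,1/5]$.
\begin{enumerate}
\item[(a)] Every polynomial-time estimator has
$\sup_{m,\beta^*}\E\Di^2\ge N^{-b(r)-o(1)}$. The estimator of
Theorem~\ref{thm:upper} has $\sup_{m,\beta^*}\E\Di^2\le N^{-b(r)+o(1)}$.
\item[(b)] Let $0<b<1$ and let $f_1^*$ be known. Suppose that, with probability
tending to one, the sample is separated by a set of size $\asymp nN^{-b}$. Then a
rule based on any AMLE has $\FDP\to0$ and $\TPP\to1$ in probability. If $b<b(r)$,
a polynomial-time rule does the same.
\item[(c)] If $b(r)<b<1$, there is a prior on $(m,\beta^*)$ under which the
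hypothesis of~(b) holds and every polynomial-time rule has
$\E[\TPP\,(1-\FDP)]\to0$.
\end{enumerate}
\end{corollary}

The hardness assumption is needed only for the first claim in~(a) and for~(c). We
do not know whether the same gap occurs for Gaussian covariates at every signal
strength, or what the correct logarithmic factors are.

\appendix
\section{Proofs of the main results}

The letters $c$ and $C$ denote positive universal constants.

\subsection{Proof of Lemma~\ref{lem:rho}}

(a) Let $u<v$. The densities $f_{[u]}$ and $f_{[v]}$ share a component of mass
$1-(v-u)$, and their remaining components are $f_0$ and $f_1^*$. Joint convexity
of $h^2$ gives the bound $(v-u)H^2$.

By the Cauchy--Schwarz inequality,
$(\sqrt{f_0}+\sqrt{f_1^*})^2\le f_{[t]}/\{t(1-t)\}$. Therefore
\[
\big\|\partial_t\sqrt{f_{[t]}}\big\|_2^2
=\frac14\int\frac{(f_1^*-f_0)^2}{f_{[t]}}\le\frac{H^2}{4t(1-t)}.
\]
Integrating the square root gives $h(f_{[u]},f_{[v]})\le H\vartheta$, where
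$\vartheta=|\arcsin\sqrt u-\arcsin\sqrt v|$. The two Bernoulli laws have
Hellinger affinity $\cos\vartheta$, so
$\KL(u,v)\ge-2\log\cos\vartheta\ge\vartheta^2$.

(b) The lower bound on $\rho_N$ follows from
$h^2(f_0,f_{[\epsilon]})\le\epsilon H^2$. For the upper bound, note that
\[
\big|\sqrt{f_{[\epsilon]}}-\sqrt{f_0}\big|
=\frac{\epsilon|f_1^*-f_0|}{\sqrt{f_{[\epsilon]}}+\sqrt{f_0}}
\ge\frac\epsilon2\big|\sqrt{f_1^*}-\sqrt{f_0}\big|.
\]
Hence $\epsilon_N(f_0,f_1^*)\le2/(H\sqrt N)$, and the same holds with the
densities exchanged. The last claim follows from
$h^2(f_0,f_{[\epsilon]})\le\epsilon^2\int(f_1^*-f_0)^2/f_0$, because the integral
is finite.

(c) We recall the classical computation; compare~\cite{CaiWu}. The two thresholds
agree by reflection, and $H^2\to2$. With $U=\epsilon(f_1^*/f_0-1)$ we have
$h^2(f_0,f_{[\epsilon]})\asymp\E_{f_0}\min(U^2,|U|)$. Let $\epsilon=N^{-b}$ with
$b>1/2$. The region $f_1^*\le2f_0$ contributes $o(1/N)$. Elsewhere put
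$y=z\sqrt{2\log N}$, so that $U\asymp N^x$ with $x=2z\sqrt r-r-b$. By Laplace's
method this region contributes $N^{A(b)+o(1)}$, where
$A(b)=\max_{z\ge\sqrt r/2}\{\min(x,2x)-z^2\}$. The function $A$ is strictly
decreasing, and it equals $-1$ at
\[
b=\max_{z\ge\sqrt r/2}\big\{2z\sqrt r-r+\min\big(1-z^2,\tfrac12(1-z^2)\big)\big\}.
\]
The maximum is attained at $z=\min(2\sqrt r,1)$ and equals $b(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Let $n$ be large and write $d=d_n$. Choose a prime $q\in[8D^2n^3,16D^2n^3]$ and
put $\tau=D^2/q$. Then $q\le n^4$ and $1/(16n^3)\le\tau\le1/(8n^3)$. We condition
all secrets on $d/2\le\|s\|\le2d$, which changes their law by at most $e^{-cd}$
in total variation. Put $\tilde s=(s,-1)\in\Z^D$.

\medskip\noindent\emph{Step 1: Smearing the hyperplanes.}
Given a point of $\Z_q^D$, add an independent uniform vector from $[0,1)^D$,
divide by $q$, and reduce modulo one to obtain $z\in[-1/2,1/2)^D$. Set
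$x=z/\|z\|_\infty$. Let $\nu_0$ be the law of $x$ for a uniform input, and let
$\nu_s$ be its law for an LWE input with secret $s$. Define
\[
K_s=\{x:|x^\top\tilde s|\le4\tau\},\qquad K_s^+=\{x:|x^\top\tilde s|\le8\tau\}.
\]
For an LWE input, $z$ has density at most $q$, and $z^\top\tilde s$ lies within
$(d+d^2+1)/q\le\tau$ of an integer $k$. Write $\nu_s=\nu_s'+\nu_s''$, where the
two terms correspond to $k=0$ and $k\ne0$. We claim that
\begin{equation}\label{smear}
\nu_s''\le4D^3\nu_0,\qquad \nu_s'(K_s^c)\le n^{-4},\qquad
\nu_s'(K_s)\asymp1/D,\qquad \nu_0(K_s^+)\le n^{-3}.
\end{equation}

When $z$ is uniform, $\|z\|_\infty$ is independent of $x$ and has density at most
$2D$ on $[0,1/2]$. With $v=x^\top\tilde s$, it follows that
\[
\frac{d\nu_s''}{d\nu_0}(x)\le2Dq\cdot
\mathrm{Leb}\{t\in[0,1/2]:\ tv\text{ is within $\tau$ of a nonzero integer}\}.
\]
At most $|v|/2+\tau$ integers contribute, and this is at most $|v|$ if any
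integer does. Each contributes length at most $2\tau/|v|$. The density is thus at
most $4Dq\tau=4D^3$, which is the first claim.

If $k=0$ and $\|z\|_\infty\ge1/4$, then $x\in K_s$. The first $d$ coordinates of
$z$ are independent and uniform, so $\P(\|z\|_\infty<1/4)\le2^{-d}\le n^{-4}$.
This is the second claim.

For the third, let $V=\sum_{j\le d}z_js_j$. Then $|V|\le1/4$ implies $k=0$, and
$k=0$ implies $|V|\le1$. The variable $V$ has a symmetric log-concave density
with variance $\|s\|^2/12\asymp D^2$. Such a density is at most $C/D$.
Unimodality and Chebyshev's inequality give
$\P(|V|\le1/4)\ge\P(|V|\le\|s\|)/(4\|s\|)\ge c/D$. Together with the second
claim, this proves the third.

Finally, $x\in K_s^+$ implies $|z^\top\tilde s|\le4\tau$. For uniform $z$,
conditioning on the first $d$ coordinates shows that this has probability at most
$8\tau\le n^{-3}$.

\medskip\noindent\emph{Step 2: The prior.}
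Put $w=\epsilon/D^6$ and $m_s=(1-w)\nu_0+w\nu_s$. Let
$\Phi(x)=(1,xx^\top)\in\R^{1+D^2}$, and let
$\beta_s=3\log n\,\big(2,\,-\tilde s\tilde s^\top/(16\tau^2)\big)$. Then
\[
\pi_s(x):=g\big(\Phi(x)^\top\beta_s\big)
=g\Big(3\log n\,\Big\{2-\frac{(x^\top\tilde s)^2}{16\tau^2}\Big\}\Big).
\]
We have $\|\Phi(x)\|\le1+D\le n$ and $\|\beta_s\|\le n^7$. Moreover,
$\pi_s\ge1-n^{-3}$ on $K_s$ and $\pi_s\le n^{-3}$ outside $K_s^+$.

Take $J=\lfloor p/(1+D^2)\rfloor$ disjoint blocks of $1+D^2$ coordinates, and
draw independent secrets $s_1,\dots,s_J$. To draw $X\sim m$, choose a block $j$
uniformly, draw $x\sim m_{s_j}$, and put $\Phi(x)$ in block $j$ and zeros
elsewhere. Let $\beta^*$ equal $\beta_{s_j}$ in block $j$ for each $j$, and zero
in any unused coordinates. Then $\|\beta^*\|\le n^8$. The expected number of
observations in a block is $\bar n=n/J$, and
\[
ND^2\le\bar n\le3ND^2.
\]

Let $S_j$ consist of the observations in block $j$ with $x\in K_{s_j}$, and let
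$S=\bigcup_jS_j$. By~\eqref{smear} and $4D^3w\le1$, we have
$m_s(K_s^+\setminus K_s)\le3n^{-3}$. The sample is therefore separated by $S$
with probability tending to one. Also $m_s(K_s)\asymp w/D$, and
$\bar nw/D\ge N\epsilon/D^5\ge D\ge(\log n)^2$. Chernoff's inequality and a union
bound show that, with probability tending to one,
\begin{equation}\label{blocks}
|S_j|\asymp\bar nw/D\qquad\text{for all }j.
\end{equation}
Summing over $j$ proves (a).

\medskip\noindent\emph{Step 3: A block can be simulated without its secret.}
Let $P_s$ be the law of $(x,Y)$ within a block with secret $s$. Define a second
law $Q_s$ as follows. Draw a flag $O\sim\mathrm{Bernoulli}(w)$. If $O=1$, draw
$(x,Y)$ from $\nu_s\otimes f_1^*$. If $O=0$, draw it from $\nu_0\otimes f_0$. We
compare both laws with
\[
P_s'=\mu_s\otimes f_0+w\,\nu_s'\otimes f_1^*,\qquad
\mu_s=(1-w)\nu_0+w\nu_s''\le2\nu_0 .
\]
By~\eqref{smear}, the total variation distance between $P_s$ and $P_s'$ is at
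most $\int\pi_s\,d\mu_s+\int(1-\pi_s)\,d\nu_s'\le Cn^{-3}$.

The laws $Q_s$ and $P_s'$ share the term $w\,\nu_s'\otimes f_1^*$, and removing a
common term does not decrease the Hellinger distance. In what remains of $Q_s$,
the point $x$ has measure $\mu_s$ and $Y$ has conditional density $f_{[u(x)]}$,
where
\[
u(x)=w\,\frac{d\nu_s''}{d\mu_s}(x)\le8D^3w=8\epsilon/D^3.
\]
By~\eqref{convex}, $h^2(P_s',Q_s)\le8/(D^3N)$. An observation falls in a given
block with probability $1/J$. Hence replacing $P_{s_j}$ by $Q_{s_j}$ in a single
block changes the law of the whole sample by at most
\begin{equation}\label{tv}
\{8\bar n/(D^3N)\}^{1/2}+Cn^{-2}\le(24/D)^{1/2}+Cn^{-2}=o(1)
\end{equation}
in total variation.

\medskip\noindent\emph{Step 4: The distinguisher.}
Fix a polynomial-time rejection rule. We are given samples that are either LWE or
uniform. Choose a block $j$ uniformly. Draw the secrets of the other blocks, and
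simulate those blocks from the true model. Simulate block $j$ by the recipe for
$Q_s$, transforming a new given sample as in Step~1 whenever $O=1$. Apply the
rule, and let $\Rs_j$ be its set of rejections in block $j$. Output zero if
$\Rs_j$ is empty. Otherwise choose $\hat\imath\in\Rs_j$ uniformly and output
$O_{\hat\imath}$.

A circuit of polynomial size does this up to total variation error $o(1)$. It
stores $w$ and a fine discretization of the mixing distribution of $f_1^*$, and
it generates real variables to polynomially many digits.

Suppose that the given samples are uniform. Then the points $x_i$ in block $j$
are independent of the flags and the responses. The conditional probability that
$O_i=1$, given the data, is $r(Y_i)$, where $r=wf_1^*/f_{[w]}$. Since
$r-w=(1-w)(f_{[w]}-f_0)/f_{[w]}$ and $f_0\le2f_{[w]}$, we get
from~\eqref{convex} that
\[
\E\{r(Y_i)-w\}^2\le\int\frac{(f_{[w]}-f_0)^2}{f_{[w]}}
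\le6\,h^2(f_0,f_{[w]})\le\frac6{D^6N}.
\]
The output is one with probability at most $\E\max_ir(Y_i)$, where the maximum is
over block $j$. This is at most $w+\{6\bar n/(D^6N)\}^{1/2}=o(1)$.

By $\LWE(d_n)$, the output is also one with probability $o(1)$ for LWE samples.
In that case all members of $S_j$ have flag one, except with probability
$n\nu_0(K_s)\le n^{-2}$. Thus $\P(\hat\imath\in S_j)=o(1)$. This event does not
involve the flags, so by~\eqref{tv} its probability is $o(1)$ under the true
model as well. In other words,
\[
\E\Big[\frac1J\sum_{j=1}^J\frac{|\Rs_j\cap S|}{|\Rs_j|}\Big]=o(1).
\]
On the event~\eqref{blocks} we have $|\Rs_j\cap S|\le C|S|/J$. The
Cauchy--Schwarz inequality then gives
\[
\frac1J\sum_j\frac{|\Rs_j\cap S|}{|\Rs_j|}
\ge\frac1{C|S|}\sum_j\frac{|\Rs_j\cap S|^2}{|\Rs_j|}
\ge\frac{|\Rs\cap S|^2}{C\,|S|\,|\Rs|}.
\]
With probability tending to one, $S$ is the set of signals, and the last
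expression equals $\TPP\,(1-\FDP)/C$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Suppose first that $\rho_N=H^2\epsilon$ with $\epsilon=\epsilon_N(f_0,f_1^*)$.
Since $H^2\le2$, we have $\epsilon\ge D^6/N$, so we may use the prior of
Theorem~\ref{thm:test}.

Given an estimator, compute each $h(\hat f^{(i)},f_0)$ to within $H/8$, and put
$i$ in $\Rs$ if the result exceeds $H/2$. We have $H^2\ge\rho_N\ge1/n$, and
$(\hat f^{(i)}/f_0)^{1/2}$ has variance at most one under $f_0$. Monte Carlo
integration therefore achieves this accuracy for all $i$, in polynomial time and
with probability tending to one.

Let the sample be separated by $S$. If $i\in\Rs\triangle S$, then $\hat f^{(i)}$
is at distance at least $3H/8$ from $f_{[\mathbf 1\{i\in S\}]}$. By
Lemma~\ref{lem:rho}(a), its distance from $f_{[\pi^*(X_i)]}$ is at least
$3H/8-Hn^{-3/2}\ge H/4$. Hence
\begin{equation}\label{classify}
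|\Rs\triangle S|\le16\,n\,\Di^2/H^2.
\end{equation}
If $\Di^2<\rho_N/D^8$ and $|S|\asymp n\epsilon/D^7$, the right side is at most
$C|S|/D$. Then $\TPP\,(1-\FDP)\ge1/2$, provided $S$ is the set of signals. By
Theorem~\ref{thm:test}, $\P(\Di^2<\rho_N/D^8)\to0$.

Neither this argument nor the proof of Theorem~\ref{thm:test} uses any property
of the two densities except that they can be sampled and evaluated. If the other
threshold defines $\rho_N$, we exchange $f_0$ with $f_1^*$ and change the sign of
$\beta^*$.

Finally, $p>D^2\ge(\log n)^4$, so the right side of~\eqref{amle} is at most
$C(\log n)/N$. On the other hand, $\rho_N/D^8\ge(\log n)^2/N$. Apply~\eqref{amle}
to the output of the algorithm, replaced by the true parameter whenever the
output is not an AMLE. For large $n$, the output is an AMLE with probability at
most $2/n+\P(\Di^2<\rho_N/D^8)=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

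Let $\epsilon=\epsilon_N(f_0,f_1^*)$ and $U=\epsilon(f_1^*/f_0-1)$. Because
$H^2>1/N$, the constraint that defines $\epsilon$ is tight. Therefore
\[
\frac1N=\E_{f_0}\big(\sqrt{1+U}-1\big)^2\le\E_{f_0}\min(U^2,|U|)
=\int_0^1\E_{f_0}\big[|U|\,\mathbf 1\{|U|>t\}\big]\,dt.
\]
Since $\E_{f_0}|U|\le2$, the range $t\le1/(4N)$ contributes at most $1/(2N)$.
Hence there are a $t\in[1/(4N),1]$ and a set $A$, equal to $\{U>t\}$ or to
$\{U<-t\}$, such that
\[
t\,\E_{f_0}\big[|U|\mathbf 1_A\big]\ge\frac1{4N\log(4N)}.
\]
Put $a_0=\int_Af_0$, $\delta_A=\int_A(f_1^*-f_0)$ and
$\lambda_0=4N\epsilon\log(4N)$. We have
$\E_{f_0}[|U|\mathbf 1_A]=\epsilon|\delta_A|\ge ta_0$. It follows that
\[
\frac1{|\delta_A|}\le t\lambda_0\le\lambda_0,\qquad
\frac{a_0}{\delta_A^2}\le\frac{\epsilon}{t|\delta_A|}\le\epsilon\lambda_0
\le\frac{\lambda_0^2}N.
\]
Let $\xi=(\mathbf 1_A-a_0)/\delta_A$. For $Y\sim f_{[u]}$ we have $\E\xi(Y)=u$
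and
\[
\E\xi(Y)^2=\frac{a_0(1-a_0)+u\,\delta_A(1-2a_0)}{\delta_A^2}
\le\lambda_0(u+\lambda_0/N).
\]
So $\xi$ is an exactly unbiased $\lambda_0$-score. The same argument applies to
the pair $(f_1^*,f_0)$.

The ratio $f_1^*(y)/f_0(y)=\int e^{\mu y-\mu^2/2}\,dG(\mu)$ is convex in $y$. In
both cases, therefore, $A$ is an interval or the complement of one. Each score is
thus described by two endpoints and two values, and the values are at most
$4n\log(4n)$ in modulus. The densities in $\Fn$ are bounded and have uniform
Gaussian tails outside $[-\log n,\log n]$. We can therefore round these four
numbers to fixed grids of size $n^{O(1)}$ while changing the first two moments by
at most $1/n$. The rounded function is a $\lambda$-score for every
$\lambda\ge2\lambda_0$.

The list consists of all pairs of grid functions, together with all powers of two
$\lambda\in[1,16n\log(4n)]$. The required $\lambda$ is one that lies between two
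and four times the larger of the two values of $\lambda_0$. \qed

\subsection{Proof of Lemma~\ref{lem:pass}}

\emph{Step 1: Few indices are deferred for high leverage.}
Removing $i$ from $I$ multiplies $\det\Sigma_I$ by $1-X_i^\top\Sigma_I^{-1}X_i$.
For a removal in the first step of a round, this factor is at most
$\exp(-p\ell^2/M)$. The set $I$ only shrinks during a pass, and
$\log\det\Sigma_I$ ranges over an interval of length at most
$p\log(1+n^2R^2T^2)\le3p\ell$. There are thus at most $3M/\ell$ such removals.

\medskip\noindent\emph{Step 2: A feasible point near the truth.}
Fix a round. Condition on the earlier folds, and let $I$ be the set that remains
after the high-leverage indices are removed. All sums below are over $I$. Each
$i\in I$ belongs to fold $t$ with probability $1/(2F-t+1)$, independently of the
other indices and of the unused responses. Put
\[
W_i=\pi_i+\alpha,\qquad\lambda'=\ell^3\lambda.
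\]
Since $\alpha\ge\Lambda/n\ge\lambda/N$, the variables $\tilde Y_i$ are
independent and satisfy
\[
|\E\tilde Y_i-\pi_i|\le1/n,\qquad
\operatorname{Var}\tilde Y_i\le\lambda'W_i,\qquad
|\tilde Y_i-\E\tilde Y_i|\le\lambda'.
\]
Define
\[
\Gamma=\frac{\alpha}{nR^2}\,\mathrm{Id}+\sum_iW_iX_iX_i^\top,\qquad
\theta=\Gamma^{-1}\sum_i(\tilde Y_i-\E\tilde Y_i)X_i.
\]
Because $\Gamma\succeq\alpha\Sigma_I$, the leverage bound gives
\begin{equation}\label{lev}
\lambda'X_i^\top\Gamma^{-1}X_i\le\frac{\lambda'p\ell^2}{\alpha M}=\ell^{-6}.
\end{equation}
Fix $v$ with $v^\top\Gamma^{-1}v=1$. Then $v^\top\theta$ is a sum of independent
centered terms with total variance at most $\lambda'$. By~\eqref{lev}, each term
is at most $\ell^{-3}\sqrt{\lambda'}$ in modulus. Bernstein's inequality yields
\[
|v^\top\theta|\le\sqrt{8\ell\lambda'}+\tfrac83\ell^{-2}\sqrt{\lambda'}
\le3\sqrt{\ell\lambda'}
\]
with probability at least $1-2e^{-4\ell}$. Apply this to the normalized nonzero
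$X_i$ and to the $p$ columns of $\Gamma^{1/2}$. With probability at least
$1-4ne^{-4\ell}$,
\begin{equation}\label{good}
\max_i|X_i^\top\theta|\le3\ell^{-5/2},\qquad
\theta^\top\Gamma\theta\le9p\lambda\ell^4.
\end{equation}
The probability that~\eqref{good} fails in some round is at most
$4\ell ne^{-4\ell}\le e^{-2\ell}$. From now on we assume that it holds in every
round.

Set $u_i^*=\E\tilde Y_i+W_iX_i^\top\theta$. Using~\eqref{good} and
$1/n\le\ell^{-11}W_i$, we obtain
\begin{equation}\label{close}
|u_i^*-\pi_i|\le\frac{\gamma W_i}2\le\frac{3\gamma}4,\qquad
\sum_i\frac{(u_i^*-\pi_i)^2}{W_i}\le20p\lambda\ell^4.
\end{equation}
In particular, $-\alpha/2\le u_i^*\le1+3\gamma/4$. Moreover,
$\sum_i(\tilde Y_i-u_i^*)X_i=\alpha\theta/(nR^2)$. The squared norm of this
vector is at most $\theta^\top\Gamma\theta/(nR^2)\le1/(4R^2)$, because
$\Lambda\le n$. Hence $u^*\in\U$.

\medskip\noindent\emph{Step 3: A potential for the extreme log-odds.}
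Recall that $\bar\pi_i$ is the truncation of $\pi_i$ to $[\alpha,1-\gamma]$. Let
$e_i=X_i^\top\beta^*-\logit\bar\pi_i$, with positive and negative parts $e_i^+$
and $e_i^-$. Put
\[
\psi_i=\alpha e_i^-+\gamma e_i^+,\qquad\Psi(I)=\sum_{i\in I}\psi_i.
\]
Then $\psi_i\le RT$. Since $g'\le\min(g,1-g)$, we also have
$|\pi_i-\bar\pi_i|\le\psi_i$. We show by induction that every round satisfies
\begin{equation}\label{inv}
3\Psi(I)+\Lambda\le L.
\end{equation}
This is true in the first round, and removing indices preserves it.

Let $B(u,v)=\varphi(u)-\varphi(v)-\varphi'(v)(u-v)$, and define
\[
\Delta_i(u)=B(u,\bar\pi_i)+e_i^-(u+\alpha)+e_i^+(1+\gamma-u).
\]
This function is nonnegative on $[-\alpha,1+\gamma]$, and it differs from
$\varphi(u)-uX_i^\top\beta^*$ by a constant. For $u,v\in\U$ we have
$|\sum_i(u_i-v_i)X_i^\top\beta^*|\le2$. Therefore
\begin{equation}\label{same}
\Big|\sum_i\{\Delta_i(u_i)-\Delta_i(v_i)\}
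-\sum_i\{\varphi(u_i)-\varphi(v_i)\}\Big|\le2\qquad\text{for }u,v\in\U.
\end{equation}

We now bound $\Delta_i(u_i^*)$. If $e_i<0$, then $\pi_i<\alpha$ and
$u_i^*\le2\alpha$. If $e_i>0$, then $\pi_i>1-\gamma$ and $u_i^*\ge1-2\gamma$. In
either case the last two terms of $\Delta_i(u_i^*)$ add up to at most $3\psi_i$.

For the first term, $\varphi$ has the same tangent line at $\pi_i$ and at
$\bar\pi_i$, so $B(u_i^*,\bar\pi_i)=B(u_i^*,\pi_i)$. The second derivative of
$\varphi$ is $1/\{u(1-u)\}$ on $(\alpha,1-\gamma)$ and zero outside. A point $u$
of this interval that lies between $\pi_i$ and $u_i^*$ satisfies
$u\ge\max(\alpha,\pi_i-W_i/2)\ge W_i/4$. Thus $\varphi''\le4/(\gamma W_i)$
between $\pi_i$ and $u_i^*$. By~\eqref{close} and~\eqref{inv},
\[
\sum_i\Delta_i(u_i^*)\le3\Psi(I)+40p\lambda\ell^6\le L-2.
\]
Since the $\Delta_i$ are nonnegative, \eqref{same} shows that
$\sum_i\varphi(u_i^*)$ exceeds the minimum over $\U$ by at most $L$. So
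$u^*\in\U'$. The slack in each constraint shows that $\U'$ contains a ball of
radius $(nRT)^{-O(1)}$ around $u^*$.

Conversely, $\sum_i\varphi(\hat u_i)\le\sum_i\varphi(u_i^*)+2L$, so~\eqref{same}
gives $\sum_i\Delta_i(\hat u_i)\le3L$. Let $I'$ be the set of indices with
$36\alpha<\hat u_i<1-36\gamma$, which are those that stay in $I$. For them,
$B(\hat u_i,\bar\pi_i)=\KL(\hat u_i,\bar\pi_i)$, and the other two terms of
$\Delta_i(\hat u_i)$ add up to at least $36\psi_i$. Hence
\begin{equation}\label{contract}
\sum_{i\in I'}\big\{\KL(\hat u_i,\bar\pi_i)+36\psi_i\big\}\le3L.
\end{equation}
In particular, $3\Psi(I')+\Lambda\le L/4+\Lambda$. This is~\eqref{inv} for the
next round.

\medskip\noindent\emph{Step 4: The center makes few errors.}
We use the first-order condition for $\hat u$ in the direction of $u^*\in\U'$. It
gives
\begin{equation}\label{center}
\sum_i\Big\{\frac{u_i^*+\alpha}{\hat u_i+\alpha}
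+\frac{1+\gamma-u_i^*}{1+\gamma-\hat u_i}\Big\}\le2|I|\le3M.
\end{equation}
We use only the bound $3M$, which leaves room for numerical error in $\hat u$.
All terms in the sum are positive.

An index settled at zero has $\hat u_i+\alpha\le37\alpha$, and
$u_i^*+\alpha\ge W_i/2\ge\pi_i/2$. By~\eqref{center}, the sum of $\pi_i$ over
these indices is at most $222\alpha M=222\Lambda$. By Lemma~\ref{lem:rho}(a),
their total loss over the $\ell$ rounds is at most $222\,\ell\Lambda H^2$.

An index with $\hat u_i\ge1-36\gamma$ and $\pi_i\le1/2$ has
$1+\gamma-\hat u_i\le37\gamma$ and $1+\gamma-u_i^*\ge1/2$. By~\eqref{center},
there are at most $222\gamma M$ such indices in a round, and at most $222M/\ell$
in a pass. Together with Step~1, this proves (b).

In the last round, $L\le4^{1-\ell}\cdot3nRT+4\Lambda/3\le2\Lambda$. By the
triangle inequality, Lemma~\ref{lem:rho}(a) and~\eqref{contract}, the indices
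settled after that round have total loss at most
\[
2H^2\sum_{i\in I'}\big\{\KL(\hat u_i,\bar\pi_i)+|\bar\pi_i-\pi_i|\big\}
\le12\Lambda H^2.
\]
This proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The running time was discussed in Section~\ref{sec:assemble}. By symmetry, it
suffices to bound the loss on $\mathcal H$.

\medskip\noindent\emph{Step 1: One candidate is accurate.}
If $H^2\le1/N$, then $\rho_N=H^2$, and the zero vector has total loss at most
$n\rho_N$. Otherwise consider the triple given by Lemma~\ref{lem:score}. There
are at most $4\ell$ passes. The conclusions of Lemma~\ref{lem:pass} hold in all
of them with probability at least $1-4\ell e^{-2\ell}\ge1-1/n$.

Consider an index that is deferred twice in a stage. If it was not deferred for
high leverage in either pass, then it is counted in Lemma~\ref{lem:pass}(b) for
the first pass when $\pi_i\le1/2$, and for the mirrored pass when $\pi_i\ge1/2$.
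The number of indices deferred twice is therefore at most $450M/\ell\le M/2$.
Thus $|I|\le M$ holds at every stage.

Fewer than $\Lambda\ell^2$ indices remain at the end, and each has loss at most
$H^2$. The total loss is thus at most $C\ell^2\Lambda H^2\le C\ell^{14}n\rho_N$.
Truncation moves each entry by at most $1/n$. So, with probability at least
$1-1/n$, some truncated candidate $\tilde\pi$ satisfies
\[
\mathcal L:=\sum_{i\in\mathcal H}h^2(f_{[\tilde\pi_i]},f_{[\pi_i]})
\le C\ell^{14}n\rho_N+4.
\]

\medskip\noindent\emph{Step 2: This candidate has high likelihood.}
The remaining steps use standard likelihood ratio bounds in the manner
of~\cite{WS}. Condition on the labels and on the responses outside $\mathcal H$.
The candidates are then fixed, and the responses in $\mathcal H$ are independent
with densities $f_{[\pi_i]}$.

The ratio $r_i=f_{[\pi_i]}/f_{[\tilde\pi_i]}$ is at most $n$. With $t=1/\log n$,
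\[
r^{1+t}-1-(1+t)(r-1)\le11(\sqrt r-1)^2\qquad\text{for }0\le r\le n.
\]
Indeed, the left side is at most $t(r-1)^2$ when $r\le4$, and at most $er$ when
$4\le r\le n$. Integrating against $f_{[\tilde\pi_i]}$ gives
$\E r_i(Y_i)^t\le1+11h^2(f_{[\tilde\pi_i]},f_{[\pi_i]})$. By Markov's inequality,
$\sum_{i\in\mathcal H}\log r_i(Y_i)\le(11\mathcal L+\log n)\log n$ with
probability at least $1-1/n$. If in addition $\max_i|Y_i|\le n$, which fails with
probability at most $C/n$, then the selected densities satisfy
\begin{equation}\label{liklow}
\sum_{i\in\mathcal H}\log\frac{\hat f^{(i)}(Y_i)}{f_{[\pi_i]}(Y_i)}
\ge-1-(11\mathcal L+\log n)\log n.
\end{equation}

\medskip\noindent\emph{Step 3: Inaccurate fits have low likelihood.}
By Theorem~3.1 of~\cite{GvdV}, the class of unit-variance Gaussian location
mixtures with mixing distribution on $[-\log(1/\varepsilon),\log(1/\varepsilon)]$
has $L^1$ bracketing entropy at most $C\log^3(1/\varepsilon)$ at scale
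$\varepsilon<1/2$. Take $\varepsilon=1/n$. We obtain at most $\exp(C\log^3n)$
functions $f^+$ such that each $f\in\Fn$ satisfies $f\le f^+$ and
$\int(f^+-f)\le1/n$ for one of them.

For a candidate $\hat\pi$ and such a function $f^+$, put
$G_i=(1-\hat\pi_i)f_0+\hat\pi_if^+$. Then
\[
\E\sqrt{\frac{G_i(Y_i)}{f_{[\pi_i]}(Y_i)}}
=\frac12\Big\{\int G_i+1-h^2(G_i,f_{[\pi_i]})\Big\}
\le\exp\Big\{\frac1{2n}-\frac12h^2(G_i,f_{[\pi_i]})\Big\}.
\]
There are $n^{O(1)}$ candidates. Markov's inequality and a union bound show that,
with probability at least $1-1/n$, all pairs $(\hat\pi,f^+)$ satisfy
\[
\sum_{i\in\mathcal H}\log\frac{G_i(Y_i)}{f_{[\pi_i]}(Y_i)}
\le C\log^3n-\sum_{i\in\mathcal H}h^2(G_i,f_{[\pi_i]}).
\]
Take the pair that corresponds to the selected fit. Then $\hat f^{(i)}\le G_i$
and $h^2(\hat f^{(i)},G_i)\le1/n$. Combining the last display
with~\eqref{liklow}, we obtain
\[
\sum_{i\in\mathcal H}h^2(\hat f^{(i)},f_{[\pi_i]})
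\le C(\mathcal L\log n+\log^3n)\le C(\ell^{15}n\rho_N+\log^3n).
\]
The exceptional events have total probability at most $C/n$, and $\Di^2\le2$
always. Since $\ell\le C\log(nRT)$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

For large $n$ we have $f_1^*\in\Fn$. By Lemma~\ref{lem:rho}(c),
$\rho_N=N^{-b(r)+o(1)}$, and $b(r)<1$. Theorem~\ref{thm:est} therefore applies
with $d_n=\lfloor n^\delta\rfloor$ for every sufficiently small $\delta>0$. Since
$\delta$ is arbitrary, this gives the lower bound in~(a). The upper bound is
Theorem~\ref{thm:upper}.

For (b), use the rejection rule that led to~\eqref{classify}, and note that
$H^2\to2$. This rule has $|\Rs\triangle S|=o_P(|S|)$ whenever
$\Di^2=o_P(N^{-b})$. By~\eqref{amle}, the latter holds for an AMLE when $b<1$.
By~(a), it holds for the polynomial-time estimator when $b<b(r)$.

For (c), take $\epsilon=D^7N^{-b}$. If $\delta$ is small enough, then
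$D^6/N\le\epsilon\le\epsilon_N(f_0,f_1^*)$ for large $n$, and
Theorem~\ref{thm:test} gives the claim. \qed

\end{document}
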